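# The Massless Limit of a Frictionless Multi-Link Cable between a Quadrotor UAV and Its Payload Is an Elastic Impact Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cable that may go slack is modeled either as a chain of links with mass, or as a massless constraint that becomes taut through an inelastic collision. We determine the limit of the first model as the cable mass $\mu$ tends to zero. The chain is frictionless and has a fixed number of links, none longer than the others together. For any bounded smooth feedback of the vehicle and payload states, and random initial states with a density, the motion converges in probability to the massless model with *perfectly elastic* collisions. The slack may be arbitrarily deep, and the cable may snap repeatedly. A transversal snap has a peak tension of order $1/\mu$. For identical links, shallow smooth slack and zero thrust, the snap estimates are uniform in the number of links. Viscous joint friction with coefficient $c$ dissipates an energy of order $c\log(1/\mu)$ in one snap, as long as this quantity is small.

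## 1. Introduction

Quadrotor unmanned aerial vehicles (UAV) carry payloads on cables that are usually much lighter than either body. Most planners and controllers therefore neglect the cable mass. When the cable may go slack, they use a hybrid model: the two bodies fly freely until their distance reaches the cable length, and then their velocities are reset by a perfectly inelastic collision [2, 3].

To describe deformed cables at low tension, Goodarzi, Lee and Lee [1] modeled the cable as a chain of $n$ links and stabilized its hanging equilibrium locally. Their model was later used for trajectory tracking [4], and continuum versions are used in predictive control [5]. It needs no reset law, as its solutions pass through the straight configuration.

However, to our knowledge, the reset of the hybrid model has not been derived from a cable with mass. So it is not known whether the two models agree in the regime for which the chain was introduced. The limit is singular. With its ends fixed, the chain has $2n-3$ degrees of freedom, and they absorb an energy of order one during a snap, however light they are. They might keep it. The chain might also jam when it passes near a configuration in which it is folded along a line.

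Several related problems have been studied. Preston [6] obtained the inextensible string as a limit of chains for short times, and Şengül and Vorotnikov [7] constructed generalized solutions of the string equations. The snapping of falling chains has been examined by simulation and experiment [8, 9]. The closest result is due to Kourganoff [10]. Following an observation of Birkhoff, he proved that geodesics on a flattened surface converge to billiard trajectories, applied this to linkages with light parts, and asked about higher dimensions. In his setting the billiard position determines the configuration up to finitely many choices, so neither difficulty above arises.

This paper shows that the light-cable limit of the model in [1] is the hybrid model with restitution coefficient one. The chain returns the energy that it absorbs, and it jams with vanishing probability. The inelastic reset thus has an error that does not vanish with the cable mass. We also determine the order of the snap load, give an estimate that is uniform in $n$, and find the level of joint friction at which the elastic law begins to fail.

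The proofs use nonlinear, approximate versions of known integrals. The function $J$ below is modeled on Joachimsthal's integral for geodesics on quadrics [11], whose analog for strings is Pokhozhaev's conservation law [12]. The function $I$ is modeled on the third-order law of Boiti and Manfrin [13]. Excluding singular motions by phase volume follows an idea of Saari [14].

Section 2 states the two models. Section 3 treats a single snap, and Section 4 treats the controlled system. An example is given in Section 5, and the proofs are in the Appendix.

## 2. Dynamic Model of a Quadrotor with a Light Cable

### 2.1 Equations of motion

We use the model of [1] with $n\ge2$ links. The quadrotor has mass $m_0$, position $x_0$, attitude $R\in\mathsf{SO(3)}$ and inertia matrix $J_Q$. Its inputs are the thrust $u=-fRe_3$ and the moment $M$, and $e_3$ points along gravity. The $i$-th link has length $l_i$ and direction $q_i\in\mathsf S^2$, and it ends at $x_i=x_{i-1}+l_iq_i$. The payload at $x_n$ has mass $m_n$. For $1\le i<n$, the joint at $x_i$ has mass $\mu\nu_i>0$. We normalize $\sum l_i=1$ and $\sum\nu_i\le1$.

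Let $T_i=\mu\sigma_i$ be the tension in the $i$-th link. The Euler–Lagrange equations of [1] are equivalent to

$$
\begin{aligned}
m_0\ddot x_0&=m_0ge_3+u+\mu\sigma_1q_1,\\
\nu_i\ddot x_i&=\nu_ige_3+\sigma_{i+1}q_{i+1}-\sigma_iq_i\qquad(1\le i<n),\\
m_n\ddot x_n&=m_nge_3-\mu\sigma_nq_n,
\end{aligned}\tag{1}
$$

$$
\dot R=R\hat\Omega,\qquad J_Q\dot\Omega+\Omega\times J_Q\Omega=M.\tag{2}
$$

The constraints $|q_i|=1$ give a linear system for $\sigma$, with quadratic form

$$
\sum_{i=1}^{n-1}\frac{|\sigma_{i+1}q_{i+1}-\sigma_iq_i|^2}{\nu_i}+\frac{\mu\sigma_1^2}{m_0}+\frac{\mu\sigma_n^2}{m_n}.
$$

This form is positive definite for $\mu>0$. It remains so for $\mu=0$ unless the links are *collinear*, i.e., $q_i=\pm q_1$ for all $i$. Hence (1) extends smoothly to $\mu=0$ on the set $\mathcal Z^\circ$ of non-collinear states. At $\mu=0$, the two bodies fly freely and drag the joints along.

Define

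$$
r=x_n-x_0,\quad d=|r|,\quad\theta=r/d,\quad m_*=\frac{m_0m_n}{m_0+m_n}.
$$

The links can be collinear only when $d$ is one of the *critical radii* $|\sum\pm l_i|$. The radius $1$ corresponds to the straight cable, and the others to folded cables.

### 2.2 Hybrid model with a massless cable

The state of the hybrid model is $\chi=(x_0,\dot x_0,x_n,\dot x_n,R,\Omega)$. While $d<1$, it obeys (2) and

$$
\ddot x_0=ge_3+u/m_0,\qquad\ddot x_n=ge_3.\tag{3}
$$

When $d$ reaches $1$ with $\dot d^->0$, the velocities are reset by

$$
m_0(\dot x_0^+-\dot x_0^-)=-m_n(\dot x_n^+-\dot x_n^-)=(1+e)\,m_*\dot d^-\theta.\tag{4}
$$

The usual choice is $e=0$. We call (2)–(4) with $e=1$ the *elastic model*.

## 3. Analysis of a Single Snap

### 3.1 Problem formulation

Let $\delta=1-d$ be the slack, and fix a constant $\Lambda\ge1$. The thrust may be any measurable function with $|u|\le\Lambda$, so it may come from any saturated controller. At $t=0$ we assume

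$$
\delta=\delta_0,\quad-\dot\delta=V\ge\Lambda^{-1},\quad|\dot x_0|,|\dot x_n|\le\Lambda,\quad\sum l_i|\dot q_i|^2\le\Lambda/\delta_0.\tag{5}
$$

The last bound is the natural scale: by Proposition 4 below, every transversal approach satisfies it at $\mu=0$, for some $\Lambda$.

### 3.2 Impulse and snap load

**Proposition 1.** *Fix $n,l_i,\nu_i,m_0,m_n$ and $\Lambda$. There are $\delta_*,C>0$ such that the following holds whenever (5) is satisfied, $\delta_0\le\delta_*$ and $0<\mu\le\delta_0^3$. The slack first returns to $\delta_0$ at a time $t_1\le C\delta_0$, and it has a unique minimum on $[0,t_1]$, at a time $t_*\in(\sqrt\mu,t_1-\sqrt\mu)$. On $[0,t_1]$, for every $i$,*

$$
\sum_jl_j|\dot q_j|^2\le\frac C{\delta+\mu},\qquad
\frac{C^{-1}\mu}{(\mu+|t-t_*|)^2}\le T_i(t)\le\frac{C\mu}{(\mu+|t-t_*|)^2}.\tag{6}
$$

*The speeds $V_\pm=\pm\dot\delta(t_*\pm\sqrt\mu)$ satisfy*

$$
|V_+-V_-|\le C\sqrt\mu,\qquad
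\Big|\int_{t_*-\sqrt\mu}^{t_*+\sqrt\mu}T_iq_i\,dt-2m_*V_-\theta(t_*)\Big|\le C\sqrt\mu.\tag{7}
$$

*Proof.* See Appendix A.2.

The impulse in (7) is that of (4) with $e=1$. By (6), the impulse outside this window is $O(\sqrt\mu)$, and the peak tension is of order $1/\mu$.

### 3.3 Arbitrary number of links

Next we let the chain approximate a continuous cable. Take $l_i=\nu_i=h=1/n$, and let $\|y\|^2=h\sum|y_i|^2$. Define

$$
(Dy)_i=\frac{y_{i+1}-y_i}h\ \ (1\le i<n),\qquad(Dy)_0=(Dy)_n=0,\qquad(D'z)_i=\frac{z_i-z_{i-1}}h\ \ (1\le i\le n).
$$

**Proposition 2.** *Let the links be identical and $u=0$. In addition to (5), suppose that at $t=0$*

$$
\|D'Dq\|^2\le\Lambda\delta_0,\qquad\|D\dot q\|^2\le\Lambda/\delta_0.\tag{8}
$$

*Then Proposition 1 holds with $\delta_*$ and $C$ independent of $n$.*

*Proof.* See Appendix A.3.

Condition (8) describes a shallow, smooth arc whose curvature vanishes at its ends. For such data, the rebound is not an effect of a coarse discretization.

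### 3.4 Joint friction

Let $\omega_i=q_i\times\dot q_i$ and $\mathcal D=\sum_{i<n}|\omega_{i+1}-\omega_i|^2$. Viscous joint friction dissipates the power $c\mathcal D$. It replaces $\sigma_iq_i$ in (1) by

$$
F_i=\sigma_iq_i+\gamma G_i,\qquad\gamma=c/\mu,\qquad l_iG_i=\tfrac12\,\partial\mathcal D/\partial\dot q_i.
$$

Here $G_i\perp q_i$ and $\sum l_iG_i\cdot\dot q_i=\mathcal D$.

**Proposition 3.** *Fix the cable, the masses and $\Lambda$ as in Proposition 1. There are $\delta_*,C>0$ such that the following holds under (5), if $\delta_0\le\delta_*$, $0<\mu\le\delta_0^3$ and $\eta:=c\log(1/\mu)\le\delta_*$. The times $t_1,t_*$ exist as before, the energy dissipated on $[0,t_1]$ lies in $[\eta/C,\,C\eta]$, and*

$$
\eta/C-C\sqrt\mu\ \le\ 1-(V_+/V_-)^2\ \le\ C\eta+C\sqrt\mu.
$$

*Proof.* See Appendix A.2.

Within this range, the snap is asymptotically elastic exactly when $c\log(1/\mu)\to0$. In particular, it is elastic if $c$ is bounded by any positive power of $\mu$.

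## 4. Light-Cable Limit of the Controlled System

In this section the cable is frictionless, $n$ is fixed, and $l_i\le1/2$ for all $i$.

### 4.1 Approach to a critical radius

**Proposition 4.** *Let $\mu=0$, and fix a solution of (3) on $[t_0-\tau_0,t_0]$ with continuous $u$. Suppose that $d(t_0)=\rho>0$ is a critical radius, $\dot d(t_0)\ne0$, and $d(t)$ is not critical for $t<t_0$.*

*(i) Every motion of the cable exists on $[t_0-\tau_0,t_0)$ and satisfies $|\dot q_i|^2\le C/(t_0-t)$, where $C$ depends on the motion.*

*(ii) If $\rho<1$, then for almost every state of the cable at $t_0-\tau_0$, the motion extends to $t_0$ within $\mathcal Z^\circ$.*

*Proof.* See Appendix A.4.

### 4.2 Convergence analysis

Let $(f,M)$ be a bounded continuous function of $(t,\chi)$ with a continuous derivative in $\chi$. This covers continuous bounded open-loop inputs and smoothly saturated feedback of the vehicle and payload states. It does not cover feedback of individual links.

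**Theorem.** *Let the initial state of (1)–(2) be random, with any density that does not depend on $\mu$. Let $\chi^\mu(t)$ be the state of the vehicle and payload for cable mass $\mu$. Let $\chi(t)$ be the solution of the elastic model with the same feedback and $\chi(0)=\chi^\mu(0)$.*

*Almost surely, $\chi(t)$ exists for all $t\ge0$ and has finitely many impacts in bounded intervals. For every $t\ge0$,*

$$
\chi^\mu(t)\to\chi(t)\quad\text{in probability as }\mu\to0.
$$

*The positions converge in probability uniformly on bounded time intervals.*

*Proof.* See Appendix A.5.

No bound is placed on the depth of the slack or on the number of snaps. The limit depends neither on $n$, nor on the distribution of the cable mass, nor on the initial shape of the cable.

## 5. Example

Take the values of the experiment in [1]: $m_0=0.791$ kg, $m_n=0.036$ kg, and a cable of length $0.7$ m. Let the vehicle be level, with constant thrust equal to the weight of the two bodies. Release both from rest, with the payload directly below the vehicle and $0.1$ m of slack.

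By (3), the relative acceleration is $(1+m_n/m_0)g=10.26\ \mathrm{m/s^2}$. The cable becomes taut after $0.14$ s, at a relative speed of $1.43$ m/s.

- For $e=0$, the impulse is $0.049$ N s, and both bodies stay at rest afterwards.
- For $e=1$, the impulse is $0.099$ N s, and the full slack of $0.1$ m reappears every $0.28$ s.

Consider random initial states close enough to this one. By the Theorem, a sufficiently light frictionless chain follows the second prediction with high probability, over any prescribed time interval.

## 6. Conclusions

The multi-link model has a massless limit, and its impact law is elastic. An inelastic reset therefore cannot be justified by lightness and flexibility of the cable alone. It expresses dissipation, or some other effect that the model omits.

The results concern inextensible links without self-contact. The Theorem does not cover prescribed initial states of measure zero, such as an exactly straight cable. Uniformity in $n$ is proved only for one unpowered snap from shallow slack, and the friction estimate only for one snap with $c\log(1/\mu)$ small.

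## Appendix

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Without friction, $\gamma=0$ and $F_i=\sigma_iq_i$.

### A.1 Estimates near a collinear configuration

Changing the signs of $q_i,l_i,\sigma_i$ together leaves the equations unchanged. So near a collinear configuration we may assume that all $q_i$ are close to each other, provided that negative $l_i$ are allowed. This is needed only in A.4.

Let $U=u/m_0$, $\varepsilon_0=\mu/m_0$, $\varepsilon_n=\mu/m_n$ and $\varepsilon=\varepsilon_0+\varepsilon_n$. For $1\le i<n$, put

$$
k_i=q_{i+1}-q_i,\qquad\kappa_i=|k_i|^2/\nu_i,\qquad s_i=(\sigma_{i+1}-\sigma_i)/\nu_i,
$$

and let a bar denote the mean of the values at $i$ and $i+1$. Set $\kappa_0=\kappa_n=0$, $s_0=\varepsilon_0\sigma_1$ and $s_n=-\varepsilon_n\sigma_n$. Define

$$
a=\sum l_i|\dot q_i|^2,\quad b=\sum\kappa_i,\quad\beta=b+\varepsilon,\quad J=a\beta,\quad w^2=\sum|\dot q_i|^2.
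$$

The accelerations $\alpha_i=\ddot x_i-ge_3$ satisfy $l_i\ddot q_i=\alpha_i-\alpha_{i-1}$. Without friction,

$$
\alpha_i=\bar\sigma_ik_i/\nu_i+s_i\bar q_i\quad(1\le i<n),\qquad\alpha_0=U+s_0q_1,\qquad\alpha_n=s_nq_n.\tag{9}
$$

Since $q_i\cdot\ddot q_i=-|\dot q_i|^2$ and $q_i\cdot q_{i+1}=1-|k_i|^2/2$, we obtain

$$
s_{i-1}-s_i+\tfrac12(\sigma_{i-1}\kappa_{i-1}+\sigma_{i+1}\kappa_i)=v_i\qquad(1\le i\le n).\tag{10}
$$

Here $v_i=l_i|\dot q_i|^2$, and $v_1$ has the additional term $-q_1\cdot U$. Friction adds $O(\gamma w\sqrt b)$ to $v_i$, because $G_j\perp q_j$.

**Lemma 1.** *Let $0<\beta\le1/2$.*

*(a) For any right-hand side $v$, with $|v|_1=\sum|v_i|$, the solution of (10) satisfies*

$$
|s_i|\le4|v|_1,\qquad\Big|\sigma_i-\beta^{-1}\sum_jv_j\Big|\le4|v|_1.
$$

*(b) For a fixed cable and bounded $u$,*

$$
|\sigma_i-a/\beta|\lesssim w^2+(1+\gamma w\sqrt\beta)/\beta,\qquad|\dot J|\lesssim(1+\beta w^2)^{3/2}+\gamma\beta w^2.
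$$

*Proof.* Let $S=\max|\sigma_i|$. Partial sums of (10) give $|s_i|\le|v|_1+\beta S$. As $\sum\nu_i\le1$, this also bounds the oscillation of $\sigma$. The full sum is

$$
\sum\kappa_i\bar\sigma_i+\varepsilon_0\sigma_1+\varepsilon_n\sigma_n=\sum v_i,
$$

so $\beta^{-1}\sum v_i$ is a weighted mean of the $\sigma_i$. Hence $S\le|v|_1/\beta+|v|_1+\beta S$, which gives $\beta S\le3|v|_1$. This proves (a) and the first part of (b).

Summation by parts and (9) give

$$
\dot a=-\sum\bar\sigma_i\dot\kappa_i-2\sum s_i\,\bar q_i\cdot\dot k_i-2U\cdot\dot q_1+O(\gamma w^2).
$$

Since $\bar q_i\cdot k_i=0$, both $\bar q_i\cdot\dot k_i$ and $\dot\kappa_i$ are $O(w\sqrt b)$. Replace $\bar\sigma_i$ by $a/\beta$, using the first part of (b). The leading terms of $\dot J=\beta\dot a+a\dot b$ then cancel, and the remaining terms obey the stated bound. ∎

We also use $E=\sum_{0<i<n}\nu_i|\dot x_i|^2$. By (1),

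$$
\dot E=2(F_n\cdot\dot x_n-F_1\cdot\dot x_0)-2\gamma\mathcal D+O(\sqrt E).\tag{11}
$$

### A.2 Proof for Propositions 1 and 3

Constants denoted by $C$ depend only on the data of the proposition. Those denoted by $C'$ may also depend on a bootstrap constant $\Lambda'$. We choose $\delta_*$ last. When $c=0$, steps a), b) and d) do not involve $n$.

**a) Energy balance.** We have $|q_i-r|\le\sum|k_j|\le\sqrt b$ and $\delta\le1-d^2=\sum l_i|q_i-r|^2$. Also $\dot\delta=\sum l_i(q_i-\theta)\cdot\dot q_i$. Therefore, for $b\le1$,

$$
\delta\le b,\quad|q_i-\theta|\le2\sqrt b,\quad|\dot\delta|\le2\sqrt{ab},\quad\sqrt E\le|\dot x_0|+\sqrt a.\tag{12}
$$

The total kinetic energy is bounded initially, and hence for $t\le1$. So $\dot x_0$, $\dot x_n$ and $\mu E$ are bounded.

For a fixed cable, $b\asymp\delta$, since $\delta=\frac12\sum l_i|q_i-\theta|^2$. Moreover,

$$
\mathcal D\lesssim w^2\lesssim1+\mathcal D.\tag{13}
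$$

Indeed, $\omega_i=\omega_1+O(\sqrt{\mathcal D})$ and $\dot r=\omega_1\times r+O(\sqrt{\mathcal D})$, and $\omega_1$ is almost normal to $r$.

Define the normal energy $\mathcal E=\frac12m_*\dot\delta^2+\frac12\mu E$. The kinetic energy of the two bodies, minus $\frac12m_*\dot\delta^2$, is a smooth function of their positions, their total momentum and their total angular momentum about $x_0(0)$. Including the cable in these two momenta changes them by $O(\mu\sqrt E)=O(\sqrt\mu)$.

For the whole system, the momentum has rate $O(1)$, the angular momentum has rate $O(1+cw)$, and the kinetic energy has rate $O(1)-c\mathcal D$. By (13), the term $O(cw)$ is at most $\frac12c\mathcal D+O(1)$. Thus, for $t'<t$ and $W=c\int_{t'}^t\mathcal D$,

$$
\tfrac12W-C(t-t'+\sqrt\mu)\le\mathcal E(t')-\mathcal E(t)\le\tfrac32W+C(t-t'+\sqrt\mu).\tag{14}
$$

**b) Shape of the slack.**

**Lemma 2.** *Suppose that on $[0,t_1]$ we have $\delta\le\delta_0$ and*

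$$
J\le C',\qquad\beta\le C'(\delta+\mu),\qquad|\sigma_i-J/\beta^2|\le C'(1+\gamma)/\beta.\tag{15}
$$

*If $\delta_*$ is small, then $J\ge1/C$, and $[0,t_1]$ consists of at most three consecutive intervals:*

1. *an interval on which $\dot\delta\le-V/2$;*
2. *a core of length at most $C'\mu$, on which $\delta\le C'\mu$ and $\ddot\delta>0$;*
3. *an interval on which $\dot\delta\ge V/2$.*

*In particular,*

$$
t_1\le C'\delta_0,\qquad\int_0^{t_1}\beta^{-1/2}dt\le C'\sqrt{\delta_0},\qquad\int_0^{t_1}\beta^{-1}dt\le C'\log(1/\mu).\tag{16}
$$

*Proof.* First work on the longest initial interval on which $t\le\sqrt{\delta_0}$ and $\mathcal E\ge\frac38m_*V^2$. By (12) and $\beta\ge\varepsilon$, we have $\mathcal E\le C(J+\mu)$. So $J\ge1/C$.

Also $\mu E\le C'\mu/\beta$ and $\beta\ge\delta$. Hence there is $C_1$, depending on $\Lambda'$, such that $|\dot\delta|\ge V/2$ whenever $\delta\ge C_1\mu$.

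When $\delta\le C_1\mu$, we have $\beta\le C'\mu$. Then (1) and (15) give

$$
\ddot\delta=\theta\cdot(\varepsilon_0F_1+\varepsilon_nF_n)+O(1)\ge\frac1{C'\mu}-\frac{C'(\mu+c)}\mu-C',
$$

which is at least $1/(2C'\mu)$ for small $\delta_*$. Since $\dot\delta$ is bounded, the slack leaves this region within a time $C'\mu$, and it is increasing when it does.

This gives the three intervals, and (16) follows from $\beta\ge\delta+\varepsilon$. By (13) and (16), $W\le C'\eta$. So (14) shows that neither of the two provisional restrictions is reached. ∎

**c) Bound on $J$.** For a fixed cable, $\beta w^2\asymp J$. By Lemma 1, the bound $J\le\Lambda'$ implies all of (15). Consider an initial interval on which $J\le\Lambda'$ and $\delta\le\delta_0$. We show that $J\le C$ there, with $C$ independent of $\Lambda'$. Taking $\Lambda'>C$, Lemma 2 then applies until the slack returns to $\delta_0$.

If $c=0$, the claim follows from $J(0)\le C$, $|\dot J|\le C'$ and (16).

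If $c>0$, let $\zeta=\delta+\varepsilon\asymp\beta$ and $X=\zeta E$, so that $1+X\asymp1+J$. From (11), (13) and Lemma 1, there is a constant $c_1>0$ such that

$$
\dot X\le C(1+E)+C\gamma(1+\sqrt X)-2c_1\gamma X.
$$

Choose $C_2$ large and independent of $\Lambda'$. Wherever $\gamma\zeta\ge C_2$, we have $1+E\le\gamma(\zeta+X)/C_2$, and so $\dot X\le\gamma(C-c_1X)$. There $X$ cannot grow beyond $C/c_1$.

By Lemma 2, the set where $\gamma\zeta\le C_2$ is a single interval, of length at most $4C_2/(\gamma V)+C'\mu$. On it, Lemma 1 gives $|\frac d{dt}\log(1+J)|\le C'+C\gamma$. So $\log(1+J)$ grows by at most $C+C'(\delta_0+c)$. This proves the claim.

**d) The snap.** Now let $t_1$ be the return time. The minimum time $t_*$ is unique by Lemma 2. Since $\dot\delta$ is bounded and $\sqrt\mu\le\delta_0^{3/2}$, we have $t_*\in(\sqrt\mu,t_1-\sqrt\mu)$. Also

$$
J\asymp1,\qquad\beta\asymp\delta+\mu\asymp\mu+|t-t_*|.\tag{17}
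$$

At $t_*\pm\sqrt\mu$, this gives $\mu E=O(\sqrt\mu)$, and $V_\pm\ge V/2$.

Let $c=0$. Then (15) and (17) give (6), and (14) gives $|V_+-V_-|\lesssim\sqrt\mu$. We have

$$
|T_i-T_j|\lesssim\mu/\beta,\qquad|q_i-\theta(t_*)|\lesssim\sqrt\beta,\qquad\int\mu\beta^{-3/2}dt\lesssim\sqrt\mu.
$$

So all the impulses in (7) equal $\Pi\,\theta(t_*)+O(\sqrt\mu)$ for one scalar $\Pi$. By (1), $V_++V_-=\Pi/m_*+O(\sqrt\mu)$. This proves (7).

Let $c>0$. By (13) and (17), $\mathcal D\asymp1/\beta$. Its integral is therefore comparable to $\log(1/\mu)$, both on $[0,t_1]$ and on the window $|t-t_*|\le\sqrt\mu$. Applying (14) to the window proves Proposition 3. ∎

### A.3 Proof for Proposition 2

All constants here are independent of $n$. We have $a=\|\dot q\|^2$ and $b=\|Dq\|^2$. Assume on an initial interval that $\delta\le\delta_0$ and

$$
\|D'Dq\|^2\le\Lambda'\beta,\qquad\|\dot q\|^2+\|D\dot q\|^2\le\Lambda'/\beta,\qquad J\ge1/\Lambda'.\tag{18}
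$$

Summation by parts gives $b\le\|D'Dq\|\,\|q-\theta\|=\|D'Dq\|\sqrt{2\delta}$. By (5), (8) and (12), it follows that (18) holds at $t=0$ with a constant that depends only on the data. It also follows from (18) that $\beta\lesssim\delta+\mu$. Implied constants below may depend on $\Lambda'$.

**a) Tension.** The discrete Sobolev inequality gives $\|Dq\|_\infty^2\lesssim\beta$ and $\|\dot q\|_\infty^2\lesssim1/\beta$. Let

$$
\lambda=a/\beta\asymp\beta^{-2},\qquad\varsigma=\sigma/\lambda.
$$

Lemma 1(a) gives $|\sigma_i-\lambda|+|s_i|\lesssim1/\beta$. So (15) holds, and $|\varsigma_i-1|+|D\varsigma_i|\lesssim\beta$.

Define the symmetric nonnegative operator $Ky=-D'(\bar\varsigma Dy)$. It satisfies

$$
-(Ky)_i=\varsigma_i(D'Dy)_i+\tfrac12(D\varsigma_i\,Dy_i+D\varsigma_{i-1}Dy_{i-1}).\tag{19}
$$

By (9) and (10),

$$
\ddot q=-\lambda Kq+\Phi,\qquad\Phi_i=(D's)_i\,q_i+\tfrac12(s_iDq_i+s_{i-1}Dq_{i-1}),
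$$

$$
(D's)_i=-|\dot q_i|^2+\tfrac12(\sigma_{i-1}|Dq_{i-1}|^2+\sigma_{i+1}|Dq_i|^2).
$$

The product rule and (18) give $\|D's\|_\infty+\|DD's\|\lesssim1/\beta$. Hence

$$
\|\Phi\|+\|D\Phi\|\lesssim\beta^{-1},\qquad\|\ddot q\|\lesssim\beta^{-3/2}.
$$

The vector $\varsigma$ solves (10) with right-hand side $\beta h|\dot q_i|^2/a$, whose sum is $\beta$. Therefore $\dot\varsigma$ solves (10) with

$$
v_i=\frac d{dt}\frac{\beta h|\dot q_i|^2}a-\tfrac12(\varsigma_{i-1}\dot\kappa_{i-1}+\varsigma_{i+1}\dot\kappa_i).
$$

We have $\sum|\dot\kappa_i|\le2\|Dq\|\|D\dot q\|\lesssim1$ and $\beta\|\dot q\|\|\ddot q\|/a\lesssim1$. So $|v|_1\lesssim1$, and

$$
\sum v_i=\sum(1-\bar\varsigma_i)\dot\kappa_i=O(\beta).
$$

Lemma 1(a) now gives $|\dot\varsigma_i|+|D\dot\varsigma_i|\lesssim1$. By (19), $\|\dot Kq\|\lesssim\sqrt\beta$.

**b) Two approximate integrals.** Let

$$
A=\langle K\dot q,\dot q\rangle\lesssim\beta^{-1},\qquad B=\|Kq\|^2\lesssim\beta,\qquad\Gamma=\langle Kq,\dot q\rangle=O(1).
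$$

The estimates of step a) give

$$
\begin{aligned}
\dot a&=-2\lambda\Gamma+O(\beta^{-3/2}),&\dot\beta&=2\Gamma+O(\beta),\\
\dot A&=-2\lambda\langle Kq,K\dot q\rangle+O(\beta^{-3/2}),&\dot B&=2\langle Kq,K\dot q\rangle+O(\beta),\\
\dot\Gamma&=A-\lambda B+O(\beta^{-1/2}).
\end{aligned}
$$

In $\dot A$, the term $\langle K\dot q,\Phi\rangle$ is estimated as $\langle\bar\varsigma D\dot q,D\Phi\rangle$. Define

$$
I=\beta A+aB-\Gamma^2.
$$

Since $\lambda\beta=a$, all the leading terms cancel in $\dot J$ and in $\dot I$. Thus $|\dot J|+|\dot I|\lesssim\beta^{-1/2}$. By (16), $J$ and $I$ change by $O(\sqrt{\delta_0})$.

**c) Closing the bounds.** The sum of (10) gives $\langle Kq,q\rangle=\beta-\varepsilon_0\varsigma_1-\varepsilon_n\varsigma_n\le\beta$. So the Cauchy–Schwarz inequality gives both $\Gamma^2\le\beta A$ and $\Gamma^2\le aB$. Consequently

$$
I\ge\tfrac12(\beta A+aB),\qquad A\le2I/\beta,\qquad B\le2I\beta/J,\qquad a=J/\beta.
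$$

For small $\delta_*$, we have $\frac12\le\varsigma_i\le2$, and $J$, $1/J$ and $I$ are bounded independently of $\Lambda'$. By (19), (18) then holds with a constant independent of $\Lambda'$. Choosing $\Lambda'$ larger than that constant, (18) persists until the slack returns. Step d) of A.2 completes the proof. ∎

### A.4 Proof for Proposition 4

Let $\tau=t_0-t$. Since the velocities of the two bodies are bounded, $1+E\asymp1+w^2$. Away from collinear configurations, $|\sigma_i|\lesssim1+E$, and (11) gives $|\dot E|\lesssim1+E$. So every motion exists for $\tau>0$, and it suffices to consider small $\tau$.

**a) Transverse coordinates.** The collinear configurations with $d=\rho$ have finitely many sign patterns. Choose disjoint small neighborhoods of them. In each one, use the signs of A.1, so that $\sum l_i=\rho$ and $q_i=\theta+O(\sqrt b)$. In this subsection, let

$$
\delta=\rho-d=\tfrac12\sum l_i|q_i-\theta|^2.
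$$

Transversality gives $|\delta|\asymp\tau$ and $\tau\dot\delta=-\delta+O(\tau^2)$. Hence $b\gtrsim\tau$.

Let $p_i=(x_i-x_0)\times r/\rho$, so that $p_0=p_n=0$. Use the inner product $\langle p,p'\rangle=\sum\nu_i\,p_i\cdot p_i'$, and define the symmetric operator

$$
(Kp)_i=\frac1{\nu_i}\Big(\frac{p_i-p_{i-1}}{l_i}-\frac{p_{i+1}-p_i}{l_{i+1}}\Big).
$$

Let $\lambda=(a-q_1\cdot U)/b$. By Lemma 1(a), $\sigma_i=\lambda+O(1+w^2)$, and $|\lambda|\lesssim(1+w^2)/b$. We have $p_i-p_{i-1}=l_iq_i\times r/\rho$ and $\theta\cdot\dot q_i=O(w\sqrt b)$. From these identities, (1) and (11),

$$
|p|^2\asymp b,\qquad\langle Kp,p\rangle=2\delta+O(b^2),\qquad|\dot p|^2=E+O(1+w+bw^2),\tag{20}
$$

$$
\ddot p=-\lambda Kp+O(1+w+w^2\sqrt b),\qquad\dot E=-2\lambda\dot\delta+O\big((1+w^2)/\sqrt b\big).\tag{21}
$$

The scalar form of $K$ is the restriction of $\sum y_i^2/l_i$ to the hyperplane $\sum y_i=0$. The orthogonal complement of this hyperplane for the form is spanned by $y=(l_i)$, where the form equals $\rho>0$. So $K$ is nonsingular, and it has one positive eigenvalue fewer than there are positive $l_i$.

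If $\rho<1$, some $l_i$ is negative. At least two are positive, because $|l_i|\le1/2$ and $\rho>0$. So $K$ has eigenvalues of both signs.

**b) Bound on the velocity.** Let $z=\langle p,\dot p\rangle$. By (20) and (21),

$$
\frac d{dt}(\tau E)=-E+2\lambda\delta+O\big(\sqrt\tau(1+w^2)\big),\qquad\dot z=E-2\lambda\delta+O(1+w+bw^2).
$$

Put $\xi=|p|^2/\tau$. Choose $\xi_0$ so large that $2|\lambda\delta|\le1+E$ whenever $\xi\ge\xi_0$. Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $[0,\xi_0]$ and to $0$ on $[2\xi_0,\infty)$. Define

$$
\mathcal V=\tau E+\varphi(\xi)z,
$$

where the last term is zero outside the chosen neighborhoods. On its support, $b\lesssim\tau$. Inside the neighborhoods,

$$
\dot{\mathcal V}=-(1-\varphi)(E-2\lambda\delta)+\varphi'(\xi)\frac{2z^2+\xi z}\tau+O(1+w+\sqrt\tau w^2).
$$

The first term is at most $1$. The second is at most $C/\tau$, because $\varphi'\le0$ and $2z^2+\xi z\ge-\xi^2/8$. Outside the neighborhoods, $\dot{\mathcal V}\le C$. So in all cases

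$$
\dot{\mathcal V}\le C/\tau+C\sqrt\tau E.
$$

Also $|\varphi z|\lesssim1+\sqrt{\tau E}$, so $\tau E\le2\mathcal V+C$. Gronwall's inequality gives

$$
w^2\lesssim\ell/\tau,\qquad\ell=\log(1/\tau).
$$

Hence $q(t)$ has a limit at $t_0$. If the limit is not collinear, then $w$ is bounded and the motion extends.

**c) Motions with a collinear limit.** Integrating the bound on $w$ gives $b\lesssim\tau\ell$. Lemma 1(b) then gives $|\dot J|\lesssim\ell^3$. So $J=J_0+O(\tau\ell^3)$ for some real $J_0$. Since $\lambda=J/b^2+O(1/b)$ and $b\gtrsim\tau$, (21) becomes

$$
\ddot p=-\frac{J_0}{b^2}Kp+O(\tau^{-1/2}\ell^3).\tag{22}
$$

Thus $|\ddot p|\lesssim\tau^{-3/2}$. Integrating twice and using (20), we get $w^2\lesssim1/\tau$ and $b\lesssim\tau$. This proves (i).

Now let $\rho<1$. Choose an eigenvector $\psi\in\mathbb R^{n-1}$ of $K$ whose eigenvalue $k$ satisfies $J_0k\le0$. Put $Z=\sum\nu_i\psi_ip_i$. By (22),

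$$
\ddot Z=|J_0k|\,b^{-2}Z+H,
$$

where $H$ is integrable up to $t_0$. Hence $|Z(t)|+\int_t^{t_0}\!\int_{t'}^{t_0}|H|$ is convex. It vanishes at $t_0$, so $|Z|\lesssim\tau$.

Every motion with a collinear limit therefore satisfies

$$
|p|\le j\sqrt\tau,\qquad w\le j/\sqrt\tau,\qquad|Z|\le j\tau\qquad\text{for all }\tau\le1/j,\tag{23}
$$

for some integer $j$, some sign pattern and some $\psi$ from a fixed eigenbasis.

**d) Phase volume.** The joints form a Hamiltonian system on a moving manifold $Q_t$ of dimension $N=2n-3$. Its flow preserves the Liouville measure. This is the Riemannian volume of $Q_t$ times Lebesgue measure on the affine space of admissible velocities.

Near the collinear configuration, $Q_t$ is the image, under a map with bounded derivative, of a hypersurface in $p\in(\theta^\perp)^{n-1}\cong\mathbb R^{N+1}$. This hypersurface is given by

$$
\sum l_i\Big(1-\sqrt{1-\rho^2|p_i-p_{i-1}|^2/(l_id)^2}\Big)=\delta.
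$$

After dividing $p$ by $\sqrt\tau$, it converges smoothly on bounded sets to the nonsingular quadric $\langle Kp,p\rangle=2\dot d(t_0)$. The rescaled condition $|Z|\le j\sqrt\tau$ shrinks to the subspace $Z=0$, which has dimension $N-1$.

So the configurations allowed by (23) have volume $o(\tau^{N/2})$, while the allowed velocities have volume $O(\tau^{-N/2})$. By invariance, the initial states that satisfy (23) have measure zero. A countable union proves (ii). ∎

### A.5 Proof for the Theorem

Fix a final time $t_f>0$. The inputs are bounded. So for initial states in a compact set, $\chi$ and $\chi^\mu$ are bounded on $[0,t_f]$, uniformly in $\mu\le1$.

**a) Almost every motion of the elastic model is regular.** Call a motion *regular* if $r\ne0$ throughout, $\dot d\ne0$ whenever $d$ is critical, and $d(0),d(t_f)$ are not critical.

Between impacts, the vector field has bounded divergence on bounded sets. The reset is a linear involution of the velocities that reverses $\dot d$, so it preserves the flux through $d=1$. Hence the flow changes volume by a bounded factor while its impacts are transversal and finite in number.

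Away from $r=0$, the function $|\dot d|$ is Lipschitz in time. So impacts can accumulate only at a state with $d=1$ and $\dot d=0$.

Take a time grid of step $\Delta$. Suppose that a motion reaches $r=0$, or a critical radius $\rho>0$ with $\dot d=0$. At the grid point preceding the first such time, it lies in

$$
\{|r|\le C\Delta\}\quad\text{or}\quad\{|d-\rho|+|\dot d|\le C\Delta\}.
$$

These sets have volume $O(\Delta^2)$, and there are $O(1/\Delta)$ grid points. So such motions form a null set, and so do those with $d(0)$ or $d(t_f)$ critical. The map from $\mathcal Z^\circ$ to $\chi$ is a submersion, so the elastic motion is regular almost surely.

Up to an arbitrarily small probability, the initial law is a finite sum of pieces with the following properties:

- Each piece has a bounded density and compact support in $\mathcal Z^\circ$.
- There are times $0=t^0<\dots<t^k=t_f$ at which $d$ is not critical for any of the piece's elastic motions.
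- In each $(t^j,t^{j+1})$, these motions either all avoid the critical radii, or all meet one of them, once and transversally.

It suffices to treat one piece.

**b) A uniform bound on the density.** For $\mu>0$, the system is Hamiltonian apart from the inputs. Let $\mathcal M$ be the mass matrix of (1) in local coordinates, and let $H_{jk}=(\partial x_j)\mathcal M^{-1}(\partial x_k)^T$ for $j,k\in\{0,n\}$. With respect to Liouville measure, the closed loop has divergence

$$
\operatorname{tr}\Big(\frac{\partial u}{\partial\dot x_0}H_{00}\Big)+\operatorname{tr}\Big(\frac{\partial u}{\partial\dot x_n}H_{n0}\Big)+\operatorname{tr}\Big(J_Q^{-1}\frac{\partial M}{\partial\Omega}\Big).
$$

Since $\mathcal M\ge m_j(\partial x_j)^T(\partial x_j)$, we have $\|H_{jk}\|\le(m_jm_k)^{-1/2}$. So the divergence is bounded uniformly in $\mu$, even during a snap.

On $\mathcal Z^\circ$, use $x_0$, $x_n$ and $N$ coordinates of the cable shape. In positions and velocities, Liouville measure has density $\det\mathcal M$. The function $\mu^{-N}\det\mathcal M$ converges locally uniformly to a positive limit as $\mu\to0$.

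Therefore, on each compact subset of $\mathcal Z^\circ$, the law of the state at any time $t\le t_f$ has a density bounded independently of small $\mu$.

**c) One time interval.** Let $\mathcal X_j$ be a small compact neighborhood of the elastic states at time $t^j$. We choose it so that all elastic motions starting from it have the same behavior on $[t^j,t^{j+1}]$ as in step a).

Consider states $z\in\mathcal Z^\circ$ at time $t^j$ whose $\chi$-component lies in $\mathcal X_j$. If the interval contains the crossing of a radius $\rho<1$, call $z$ *good* when its motion for $\mu=0$ stays in $\mathcal Z^\circ$ until $t^{j+1}$. Otherwise, call every such $z$ good. The good states form a relatively open set. By Proposition 4(ii) and Fubini's theorem, the remaining states form a null set.

Let $z$ be good, and let $(\mu_m,z_m)\to(0,z)$. We claim that the states at $t^{j+1}$ remain in a compact subset of $\mathcal Z^\circ$, and that their $\chi$-components converge to the elastic image of $\chi(z)$.

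If there is no impact, the claim is continuous dependence for (1) on $\mathcal Z^\circ$.

Suppose that there is an impact at $t_0$. By Proposition 4(i), the motion of $z$ for $\mu=0$ satisfies (5) at every time $t_0-\tau$ with $\tau$ small, for one constant $\Lambda$. Fix such a small $\tau$. By continuous dependence, Proposition 1 applies from $t_0-\tau$ for all large $m$, with constant $2\Lambda$.

By (6) and (7), the cable then acts on the two bodies as the reset (4) with $e=1$, up to a total impulse $O(\sqrt{\mu_m})$. The reset occurs at slack $O(\mu_m)$. So Gronwall's inequality gives convergence to the elastic motion through the impact.

For small $\tau$, the slack returns to its starting value before $t^{j+1}$. At that time, (6) places the state in a fixed compact subset of $\mathcal Z^\circ$. The distance $d$ is not critical on the rest of the interval. Continuous dependence along subsequences proves the claim.

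By compactness, the claim holds uniformly on compact sets of good states.

**d) Induction.** We prove two statements for each $j$:

1. $\chi^\mu(t^j)\to\chi(t^j)$ in probability.
2. For each $\epsilon>0$, there is a compact set $\mathcal C\subset\mathcal Z^\circ$ that contains the state at $t^j$ with probability at least $1-\epsilon$, for all small $\mu$.

Both hold for $j=0$. Assume them for $j$. With probability at least $1-2\epsilon$ for small $\mu$, the state at $t^j$ lies in the part of $\mathcal C$ above $\mathcal X_j$. The states in this part that are not good form a compact null set. By step b), a small open neighborhood of that set has probability at most $\epsilon$, uniformly in small $\mu$.

Removing this neighborhood leaves a compact set of good states. Step c) and the continuity of the elastic flow on $\mathcal X_j$ then give both statements for $j+1$.

Taking $j=k$ proves convergence at $t_f$, which was arbitrary. The velocities are uniformly bounded, so the positions converge uniformly on bounded intervals, in probability. ∎
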